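# An Area Law for Streaming Binary Classification under Limited Inspection Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Alerting systems must often decide on arrival whether an event deserves one of a limited number of inspections. The resulting curve of detection rate against inspection capacity lies below the curve of batch processing. We ask how the area between the two curves depends on the classifier. For Poisson arrivals with $\Lambda$ expected events, we derive an exact identity for the gap integrated over all capacities. It bounds the area by $(1+\log\Lambda)/(2\Lambda)$ for every calibrated classifier, class imbalance and arrival profile. Whenever the scores have a positive density on $[0,1]$, the area is asymptotic to $\log\Lambda/(2\Lambda)$, so strong and weak classifiers lose the same amount. We extend this law to miscalibrated scores, determine how gaps in the score distribution reduce it, and give a label-free rule that meets the same bound. Finally, we find the exact limiting area when decisions may be delayed.

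## 1 Introduction

Fraud and intrusion monitoring systems score a stream of events with a classifier and pass a few of them to human inspectors. An inspector who can wait until the end of the day takes the highest scores. One who must act immediately may spend the budget too early, or save it for events that never come.

Hassanzadeh et al. [1] compare such selection methods through the tradeoff between detection rate and inspection capacity. In their experiments, the tradeoff changes substantially with the classifier and the class imbalance. They also find that dynamic thresholds come within $0.01$ of batch processing. This raises a question: *how much of the area under the tradeoff curve is lost by deciding in real time, and which classifiers lose the most?*

At a single capacity, the loss is known to be very sensitive to the score distribution. We show that this sensitivity almost entirely disappears from the area.

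**Contributions.**

- We express the integrated loss of dynamic thresholds exactly through the distance between the thresholds and the score distribution. This yields a finite-sample bound with no regularity assumption.
- We show that the area is $(\kappa+o(1))\log\Lambda/(2\Lambda)$ for an explicit $\kappa\le1$, and that $\kappa=1$ for every positive score density. This also holds for thresholds computed from a broad class of miscalibrated scores.
- We show that one rule, using only score percentiles, meets the finite-sample bound for all classifiers whose risk increases with the score.
- For a fixed number of arrivals, we bound the lost area by a distribution-free fraction of the area between batch processing and random sampling.
- When decisions can wait for a fixed time, we show that $\log\Lambda$ is replaced by an explicit constant depending only on the delay and the arrival profile.

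## 2 Related Work

Optimal thresholds for sequential assignment are due to Derman, Lieberman and Ross [2] and, for Poisson arrivals, to Albright [3]. Their convergence to quantiles is studied in [4], and they were applied to fraud detection in [5, 1].

The loss at one budget is the regret of the multisecretary problem. With $m$ arrivals, it is bounded for finitely supported values [6] and logarithmic for regular continuous values [7, 8]. Bray's calculation for uniform values [8] already displays the local variance term behind the logarithm. Besbes, Kanoria and Kumar [9] show that the regret can grow with any exponent below $1/2$, and Zhang [10] proves tight lower bounds at gaps in the support. These rates depend on the distribution near the operating threshold.

Summing regret over budgets amounts to sequential assignment with equally spaced weights. The closest earlier result is the theorem of Chen et al. [11] that their matching policy earns an average of hindsight optima. Specialized to uniform weights, it can be used to deduce a bound of the same order as our Theorem 4, with twice the leading constant. To our knowledge, the exact identity, the sharp constant and its independence of the classifier are new.

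The benefit of delay is studied in [12] for finitely many types. Xu, Glynn and Ye [13] obtain regret of order $\log K$ with $K$ batches under density assumptions, with distribution-dependent constants. Our lower bound uses martingale duality in the spirit of [14]. Our delayed policy spreads each fluctuation over the remaining decisions, an idea used in pricing by Jasin [15].

## 3 Problem Formulation

We use the model of [1]. Transactions arrive on $[0,\tau]$ as a non-homogeneous Poisson process with continuous positive rate $\lambda(t)$. Write $\Lambda(t)=\int_0^t\lambda$ and $\Lambda=\Lambda(\tau)\ge1$. Limits as $\Lambda\to\infty$ scale a fixed rate function and keep the classifier fixed. Logarithms are natural.

Transactions carry i.i.d. pairs $(S,Y)$, independent of the arrival times. Here $S\in[0,1]$ is the score and $Y\in\{0,1\}$ indicates fraud, with $\beta=\mathbb P(Y=1)>0$. Let $\bar F(s)=\mathbb P(S>s)$. We write $S=Q(U)$, where $Q$ is nonincreasing and the *percentile* $U$ is uniform on $(0,1)$, with ties broken at random.

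Throughout, $g(s)=\mathbb P(Y=1\mid S=s)$ is nondecreasing. The classifier is *calibrated* if $g(s)=s$, which can always be arranged by replacing $S$ with $g(S)$. Its *risk profile* is $\pi=g\circ Q$.

### 3.1 Objective

At capacity $k$, a method selects a set $\mathcal I$ of at most $n_k=\lfloor k\Lambda\rfloor$ transactions, using arrival times, scores and independent randomization. Its long-run detection rate and its *lost area* are

$$
\Psi(k)=\frac{\mathbb E\sum_{i\in\mathcal I}Y_i}{\beta\Lambda},
\qquad
A=\int_0^1\big(\Psi_{BP}(k)-\Psi(k)\big)\,dk,
$$

where $BP$ denotes batch processing. The objective in [1] instead averages the fraction of each day's frauds that are detected. Appendix G shows that our asymptotic results hold for that definition too.

### 3.2 Inspection Sampling Methods

Let $x=\Lambda-\Lambda(t)$ be the expected number of arrivals remaining.

**Dynamic Thresholds (DT).** With $j$ inspections left, inspect if $S>a_j(x)$. The critical curves $a_j$ maximize the expected sum of selected scores (Proposition 1).

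**Percentile Thresholds (PT).** With $j$ inspections left, inspect if $xU<j-\frac12$. This is the budget-ratio rule of [8] with a half-unit correction.

**Random Sampling.** Select without regard to the scores.

**Delayed Inspection.** A transaction arriving at time $t$ must be decided by time $\min(t+\delta,\tau)$.

**Batch Processing (BP).** Inspect the $n_k$ smallest percentiles at time $\tau$.

## 4 Area Between the Tradeoff Curves

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,\infty)$.

### 4.1 Dynamic Thresholds

Let $M_x(s)=\#\{j\ge1:a_j(x)>s\}$ count the critical curves above the score $s$.

**Theorem 1.** *For every calibrated classifier,*

$$
\int_0^\infty(\Psi_{BP}-\Psi_{DT})\,dk
=\frac1{2\Lambda}\int_0^\Lambda\left(\frac1x-\frac1\beta\Big\|\frac{M_x}{x}-\bar F\Big\|^2\right)dx .
$$

*Moreover,*

$$
A_{DT}\le\frac{1+\log\Lambda}{2\Lambda}.
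$$

*Proof.* See Appendix B. ∎

The classifier enters the identity only through a square that is subtracted. The proof needs only that scores are nonnegative with finite mean. It therefore also covers the fraction of monetary loss detected, when transactions are scored by their expected loss.

To describe when the bound is tight, define

$$
\kappa=\frac1\beta\int_0^1u\,|\pi'(u)|\,du ,
$$

where $\pi'$ is the almost-everywhere derivative. Integration by parts gives $\kappa\le1$, with equality exactly when $\pi$ is absolutely continuous and $\pi(1-)=0$. Call a monotone function *regular* if it has no singular continuous part. A regular $Q$ allows atoms, gaps and vanishing densities.

**Theorem 2.** *Suppose that $Q$ is regular and that $g$ is Lipschitz with $g(0)=0$. Dynamic thresholds computed from the raw scores satisfy*

$$
A_{DT}=(\kappa+o(1))\,\frac{\log\Lambda}{2\Lambda},
$$

*and no real-time method has a smaller leading constant.*

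*Proof.* See Appendix C. ∎

If the scores have a density that is positive almost everywhere on $[0,1]$, then $Q$ is absolutely continuous with $Q(1-)=0$, so $\kappa=1$. All such classifiers lose the same area to leading order, whatever their predictive power or class imbalance. Recalibrating them does not change this term.

For calibrated scores, a gap $(s_1,s_2)$ in the support with mass $p$ above it lowers $\kappa$ by $p(s_2-s_1)/\beta$. Gaps therefore reduce the area, even though they make particular budgets harder [9, 10].

### 4.2 Percentile Thresholds

Calibration requires labels, whereas percentiles require only the distribution of the scores.

**Theorem 3.** *For every score distribution and every nondecreasing $g$,*

$$
A_{PT}\le\frac{1+\log\Lambda}{2\Lambda}.
$$

*This rule is optimal to leading order whenever $\kappa=1$.*

*Proof.* See Appendix D. ∎

### 4.3 Random Sampling

When the number of arrivals is fixed, the law becomes a comparison with random sampling. Let $H_m=\sum_{j\le m}1/j$.

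**Theorem 4.** *Suppose exactly $m\ge2$ i.i.d. scores with mean $\mu$ arrive. Let $B_n$ and $V_n$ be the expected sums selected with budget $n$ by batch processing and by the optimal real-time method. Put $\Gamma=\int\bar F(1-\bar F)$. Then*

$$
\sum_{n=1}^m(B_n-V_n)\le\frac{\Gamma m(H_m-1)}2=\frac{H_m-1}{m-1}\sum_{n=1}^m(B_n-n\mu).
$$

*Proof.* See Appendix E. ∎

### 4.4 Delayed Inspection

For fixed $\delta\in(0,\tau]$, let $A_\delta$ be the infimum of the lost area over methods with delay $\delta$. Define

$$
J(\delta)=\int_0^\tau\frac{\lambda(t)\,dt}{\Lambda(\tau)-\Lambda((t-\delta)^+)} .
$$

The denominator is the expected number of transactions whose deadline has not passed at time $t$. Scaling $\lambda$ leaves $J$ unchanged.

**Theorem 5.** *For every classifier, $\limsup 2\Lambda A_\delta\le J(\delta)-1$. If $\pi$ is regular, then*

$$
\lim_{\Lambda\to\infty}2\Lambda A_\delta=\kappa\,(J(\delta)-1).
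$$

*Proof.* See Appendix F. ∎

For a constant arrival rate, $J(\delta)-1=\log(\tau/\delta)-1+\delta/\tau$.

## 5 Numerical Illustration

We evaluate the bound of Theorems 1 and 3 at the traffic volumes reported in [1]. These are values of the formula, not new experiments.

| Dataset | $\Lambda$ | Bound on the lost area |
|---|---|---|
| IEEE-fraud-8% | 3378 | 0.00136 |
| IEEE-fraud-3.5% | 3219 | 0.00141 |
| IEEE-fraud-1.5% | 3154 | 0.00144 |

Even if the whole loss fell in the range $k\le0.2$ examined in [1], the average gap there would be at most $0.0072$. Under the Poisson model, an average margin of the size they observed is thus guaranteed for every calibrated classifier.

For a constant rate with $\Lambda=3219$ per day and $\kappa=1$, the leading term in Theorem 5 is $3.4\times10^{-4}$ for a one-hour delay and $9.9\times10^{-5}$ for a six-hour delay.

## 6 Conclusions

The classifier determines the shape of the tradeoff curve, but for a broad class of classifiers it has no leading-order effect on the area lost to streaming. That area is $\log\Lambda/(2\Lambda)$ in real time and $(J(\delta)-1)/(2\Lambda)$ with delay. For profiles with a singular continuous part, our bounds place the optimal leading factor between $\kappa$ and $1$, and its exact behavior remains open.

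## A Preliminaries

After the time change $t\mapsto\Lambda(t)$, arrivals have unit rate on $[0,\Lambda]$. We use this clock below, together with two known results.

**Proposition 1** ([3]). *Let $V_n(x)$ be the optimal real-time expected sum of scores with budget $n$ and time $x$ remaining. The critical curves are $a_n=V_n-V_{n-1}$. They satisfy $a_1\ge a_2\ge\dots\ge0$, and $V_n'=\phi(a_n)$, where $\phi(a)=\mathbb E(S-a)^+$.*

**Proposition 2** (Mecke formula [16, Theorem 4.1]). *For a Poisson process $\eta$ with intensity measure $\gamma$ and measurable $f\ge0$,*

$$
\mathbb E\sum_{z\in\eta}f(z,\eta)=\int\mathbb Ef(z,\eta+\delta_z)\,\gamma(dz).
$$

A *profile* is a bounded nonincreasing function $v:(0,1)\to[0,\infty)$, extended by zero on $[1,\infty)$. For a given method, let $R_n(v)$ be the expected sum of $v(U_i)$ over the batch selection minus that over the method's selection, at budget $n$. Put

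$$
\ell(v)=\int_0^1R_{n_k}(v)\,dk,\qquad K(v)=\int_0^1u|v'(u)|\,du,\qquad \Pi(k)=\int_0^kv .
$$

For a fixed method, $\ell$ is linear and is nonnegative on profiles. Also $A=\ell(\pi)/(\beta\Lambda)$ and $\kappa=K(\pi)/\beta$.

When a profile $v$ is under discussion, $\mu$ and $\bar F$ denote the mean and tail function of $v(U)$, and $B_n(x)$ is its batch value over time $x$. Then

$$
\mu-\Pi(k)=\int_0^\infty(\bar F(s)-k)^+ds, \tag{1}
$$

$$
\sum_{n\ge1}\big(x\mu-B_n(x)\big)=\tfrac12x^2\|\bar F\|^2 . \tag{2}
$$

To see (2), note that the $j$th largest value is missed at exactly $j-1$ budgets. The left side is therefore the expected sum, over unordered pairs, of the smaller value. There are $x^2/2$ pairs on average, and the expected minimum of a pair is $\|\bar F\|^2$.

## B Proof of Theorem 1

Take $v=Q$ and let $D(x)=\sum_{n\ge1}(B_n(x)-V_n(x))$. Calibration is used only in the last step.

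Selecting the first $n$ arrivals shows that $0\le x\mu-V_n\le\mu\,\mathbb E(N-n)^+$, where $N$ is Poisson with mean $x$. Hence $\sum_na_n=x\mu$, and $a_n$ decays faster than any power of $n$, locally uniformly in $x$. This justifies the termwise operations below.

We have

$$
\sum_{n\ge1}(x\mu-V_n)=\sum_j(j-1)a_j,\qquad
\|M_x\|^2=\sum_{i,j}\min(a_i,a_j)=\sum_j(2j-1)a_j .
$$

Together with (2), these give

$$
2D=\|M_x\|^2-x\mu-x^2\|\bar F\|^2 . \tag{3}
$$

Next, $\mu-\phi(a)=\int_0^a\bar F$. Differentiating $D=\sum_n(x\mu-V_n)-\frac12x^2\|\bar F\|^2$ with Proposition 1 gives

$$
D'=\langle M_x,\bar F\rangle-x\|\bar F\|^2 . \tag{4}
$$

Combining (3) and (4) completes a square:

$$
2(xD'-D)=x\mu-\|M_x-x\bar F\|^2 . \tag{5}
$$

By (4), $D'\le\int M_x=x\mu$, so $0\le D(x)\le\mu x^2/2$. In particular, $D(x)/x\to0$ as $x\to0$ and $D(1)\le\mu/2$. By (5), $(D/x)'\le\mu/(2x)$. Thus, for $x\ge1$,

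$$
D(x)\le\tfrac12\mu x(1+\log x),\qquad D'(x)\le\tfrac12\mu(2+\log x). \tag{6}
$$

For calibrated scores, $\mu=\beta$ and $\int_0^\infty(\Psi_{BP}-\Psi_{DT})\,dk=D(\Lambda)/(\beta\Lambda^2)$. Dividing (5) by $x^2$ and integrating gives the identity. Since $\Psi_{BP}\ge\Psi_{DT}$, (6) gives the bound. ∎

## C Proof of Theorem 2

We first prove a lower bound that also covers delayed decisions.

**Lemma 1.** *Let $v$ be any profile. Any sequence of real-time methods satisfies $\liminf\ell(v)/\log\Lambda\ge K(v)/2$. Any sequence of methods with delay $\delta$ satisfies $\liminf\ell(v)\ge K(v)(J(\delta)-1)/2$.*

*Proof.* Let $v_0(u)=\int_u^1|v'|$. Since $v-v_0$ is a profile, $\ell(v)\ge\ell(v_0)$. We may therefore assume $v=v_0$, so that $\mu=K(v)$.

**Step 1: the batch value.** By Jensen's inequality,

$$
B_n=\int\mathbb E\min\{n,\mathrm{Pois}(\Lambda\bar F(s))\}\,ds\le\Lambda\Pi(n/\Lambda).
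$$

Since $\sum_{n\ge1}(z-n)^+\ge(z^2-z)/2$ for $z\ge0$, equations (1) and (2) give $\sum_n(\Lambda\Pi(n/\Lambda)-B_n)\le\Lambda\mu/2$. Writing $W_n$ for the method's expected value, we obtain

$$
\ell(v)\ge\int_0^1\big(\Lambda\Pi(n_k/\Lambda)-W_{n_k}\big)\,dk-\mu/2, \tag{7}
$$

and the integrand is nonnegative.

**Step 2: a random price for the budget.** Fix $k\in(0,1)$ at which $c=-v'(k)$ exists and is positive. Put $\theta=v(k)>0$ and $n=n_k$. Let $d(t)\ge t$ be the deadline of an arrival at time $t$, and let $r(y)$ be the length of $\{t:d(t)\ge y\}$.

- In real time, $r(y)=\Lambda-y$. Set $w=1/r$ on $[0,\Lambda-\log^2\Lambda]$ and $w=0$ afterwards. Then $\int w\sim\log\Lambda$.
- With delay, $r$ is at least a constant multiple of $\Lambda$. Set $w=1/r$. Then $\int w=J(\delta)$.

In both cases $\int w^2\le1/\log^2\Lambda$ for large $\Lambda$. Let $N^k$ count the arrivals with $U<k$, and define

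$$
Z_t=c\int_0^tw(y)\,(dN^k_y-k\,dy),\qquad\Theta=\theta+Z_\Lambda .
$$

The martingale $Z$ has only positive jumps, so $\mathbb Ee^{-zZ_\Lambda}\le\exp(\frac12z^2c^2k\int w^2)$ for $z\ge0$. Hence $\mathbb P(\Theta<0)\le\exp(-\theta^2\log^2\Lambda/(2c^2k))$, and Cauchy–Schwarz gives $n\,\mathbb E\Theta^-=o(1)$.

Since $|\mathcal I|\le n$, we have $\Theta(n-|\mathcal I|)+n\Theta^-\ge0$. Add this quantity to the selected value. The decision on transaction $i$ is known at the stopping time $d(t_i)$, so optional sampling gives

$$
W_n\le n\theta+\mathbb E\sum_i\big(v(U_i)-\theta-Z_{d(t_i)}\big)^++o(1). \tag{8}
$$

**Step 3: evaluating the bound.** Adding a point $(t,u)$ raises $Z=Z_{d(t)}$ by $cw(t)\mathbf 1\{u<k\}$. By Proposition 2, the expectation in (8) is the integral over $t\in[0,\Lambda]$ of

$$
\Pi(k)-k\theta-kcw+\mathbb E\int_0^k(Z+cw-|v-\theta|)^+du+\mathbb E\int_k^1(-Z-|v-\theta|)^+du .
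$$

For $z\ge0$, the integral of $(z-|v-\theta|)^+$ over either interval is at most $z$. It is also asymptotic to $z^2/(2c)$ as $z\downarrow0$. For any $\varepsilon>0$, it is therefore at most $(1+\varepsilon)z^2/(2c)+C_\varepsilon z^4$.

Put $\bar Z=|Z|+cw$. Since $((Z+cw)^+)^2+(Z^-)^2\le\bar Z^2$, the two expectations above total at most

$$
\frac{1+\varepsilon}{2c}\,\mathbb E\bar Z^2+C_\varepsilon\mathbb E\bar Z^4 .
$$

By Fubini's theorem,

$$
\int\mathbb EZ_{d(t)}^2\,dt=c^2k\int w^2r=c^2k\int w .
$$

As $\int w^2\to0$, it follows that $\int\mathbb E\bar Z^2\,dt=(1+o(1))c^2k\int w$.

Also, $\mathbb EZ_t^4=3(\mathbb EZ_t^2)^2+c^4k\int_0^tw^4$. This is $O(\max(\Lambda-t,\log^2\Lambda)^{-2})$ in real time and $O(\Lambda^{-2})$ with delay. Hence $\int\mathbb E\bar Z^4\,dt=o(1)$.

Finally, continuity of $v$ at $k$ gives $n\theta+\Lambda(\Pi(k)-k\theta)=\Lambda\Pi(n/\Lambda)+o(1)$. Substituting in (8),

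$$
\Lambda\Pi(n/\Lambda)-W_n\ge(1-\varepsilon-o(1))\,\frac{k|v'(k)|}2\int w .
$$

Let $\varepsilon\downarrow0$ and apply Fatou's lemma in (7). ∎

**Lemma 2.** *If $Q$ is regular, dynamic thresholds satisfy $\limsup\ell(Q)/\log\Lambda\le K(Q)/2$.*

*Proof.* Each jump of $Q$ at $p\in(0,1]$ defines a gap $(s_1,s_2)=(Q(p+),Q(p-))$. No score falls in the gap, $\mathbb P(S\ge s_2)=p$, and each endpoint is zero or lies in the support of $S$. Regularity gives

$$
\mu=K(Q)+\sum_{\text{gaps}}p(s_2-s_1).
$$

Let $\xi=M_x-x\bar F$. By (5) and $\ell(Q)\le D(\Lambda)/\Lambda$, it suffices to show

$$
\liminf_{x\to\infty}\|\xi\|^2/x\ge\sum_{\text{gaps}}p(s_2-s_1). \tag{9}
$$

We may restrict to a sequence on which $\|\xi\|^2\le Cx$. Define

$$
\rho(s)=\int_0^s\xi=x\phi(s)-\sum_n(a_n-s)^+=\inf_{n\ge0}\,[x\phi(s)+ns-V_n].
$$

If $\mathcal I$ is the optimal selection at budget $n$, the bracket equals

$$
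\mathbb E\Big[\sum_{i\notin\mathcal I}(S_i-s)^++\sum_{i\in\mathcal I}(s-S_i)^++s(n-|\mathcal I|)\Big]. \tag{10}
$$

Thus $\rho\ge0$. By (4) and (6), $\mathbb E\rho(S)=\langle\xi,\bar F\rangle=D'=O(\log x)$.

For a support point $s$ and fixed $\varepsilon>0$, some $s'$ within $\varepsilon$ of $s$ therefore has $\rho(s')=O(\log x)$. Cauchy–Schwarz gives $|\rho(s)-\rho(s')|\le\sqrt{C\varepsilon x}$. Since also $\rho(0)=0$, we conclude that $\rho=o(\sqrt x)$ at both endpoints of each gap.

Fix a gap, and let $N\sim\mathrm{Pois}(xp)$ count the scores above it. On $[s_1,s_2]$, (10) implies

$$
\rho(s)\ge\nu(s):=\inf_{n\ge0}\big[(s_2-s)\,\mathbb E(N-n)^++(s-s_1)\,\mathbb E(n-N)^+\big].
$$

The function $\nu$ is nonnegative, continuous and concave. Inside the gap, the infimum is attained at the quantile $n(s)$ of $N$ at level $(s_2-s)/(s_2-s_1)$, and $\nu'(s)=n(s)-xp$ almost everywhere. For uniform $s$ in the gap, $\nu'(s)$ thus has the law of $N-xp$.

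Let $\chi$ be $\nu'$ clipped to $[-L\sqrt x,L\sqrt x]$. It is nonincreasing and $0\le\rho-\nu\le\rho$, so integration by parts gives

$$
\int_{s_1}^{s_2}(\xi-\nu')\chi\ge-L\sqrt x\,\big(\rho(s_1)+\rho(s_2)\big)=-o(x).
$$

Using $\xi^2\ge2\xi\chi-\chi^2$ and $\nu'\chi\ge\chi^2$, we obtain

$$
\int_{s_1}^{s_2}\xi^2\ge(s_2-s_1)\,\mathbb E\min\{(N-xp)^2,L^2x\}-o(x).
$$

Divide by $x$, apply the central limit theorem, and let $L\to\infty$. The resulting lower bound is $p(s_2-s_1)$. Summing over any finite collection of gaps proves (9). ∎

To finish the proof of the theorem, let $C$ be a Lipschitz constant of $g$. Since $g(0)=0$, the function $CQ-\pi$ is a profile, and $K(CQ-\pi)=CK(Q)-K(\pi)$. For dynamic thresholds computed from the raw scores, linearity gives

$$
\ell(\pi)=C\ell(Q)-\ell(CQ-\pi).
$$

Apply Lemma 2 to the first term and Lemma 1 to the second. This yields $\limsup\ell(\pi)/\log\Lambda\le K(\pi)/2$. Lemma 1 applied to $\pi$ gives the matching lower bound for every real-time method. ∎

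## D Proof of Theorem 3

Take $v=\pi$. Let $W_n(x)$ be the value of percentile thresholds, and put $c_n=W_n-W_{n-1}$.

Run budgets $n$ and $n-1$ on the same arrivals. Their decisions agree until the larger budget accepts a transaction that the smaller rejects. From then on the runs coincide. The selections are therefore nested, and $c_n\ge0$.

If $n$ exceeds the number of arrivals by at least $x+1$, everything is accepted. Hence $\sum_nc_n=x\beta$, and $c_n$ decays faster than any power of $n$, locally uniformly in $x$.

With $u_n=\min\{1,(n-\frac12)/x\}$, the backward equation is $W_n'=\Pi(u_n)-u_nc_n$. Let

$$
L=\sum_{n\ge1}(x\beta-W_n)=\sum_n(n-1)c_n .
$$

For $z\ge0$,

$$
\sum_{n\ge1}(z-n+\tfrac12)^+=\max_{j\in\mathbb Z_{\ge0}}(jz-j^2/2)\le z^2/2 .
$$

Together with (1), this gives

$$
L'\le\tfrac12x\|\bar F\|^2+\sum_nu_nc_n,\qquad\sum_nu_nc_n\le\min\{x\beta,\;L/x+\beta/2\}.
$$

By (2), the total loss over all budgets is $D=L-\frac12x^2\|\bar F\|^2$. It satisfies $D'\le x\beta$ and $D'\le D/x+\beta/2$. These are the two inequalities that gave (6), so the same bound follows. Optimality for $\kappa=1$ follows from Lemma 1. ∎

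## E Proof of Theorem 4

Write $V_n^m$ for the optimal value with $m$ arrivals, and let $a_n^m=V_n^m-V_{n-1}^m$. Suppose inductively that $a_n^m$ is nonincreasing in $n$. Then

$$
V_n^{m+1}=\mathbb E\max\{V_n^m,\,S+V_{n-1}^m\}
$$

is the expected sum of the $n$ largest of $a_1^m,\dots,a_m^m,S$. Hence $a_n^{m+1}$ is the expected $n$th largest, which continues the induction. This is the recursion of [2].

Let $M_m(s)=\#\{n:a_n^m>s\}$. As in Appendix B, the counting function of a nonincreasing list $(z_n)$ has squared norm $\sum(2n-1)z_n$. This expression is linear in the list, so

$$
\|M_{m+1}\|^2=\mathbb E\|M_m+\mathbf 1_{[0,S)}\|^2=\|M_m+\bar F\|^2+\Gamma .
$$

By convexity, $\|M_m+\bar F\|^2/(m+1)\le\|M_m\|^2/m+\|\bar F\|^2$. Starting from $\|M_1\|^2=\mu=\|\bar F\|^2+\Gamma$, induction gives

$$
\|M_m\|^2\le m^2\|\bar F\|^2+m\Gamma H_m .
$$

The counting function of the $m$ actual scores has expected squared norm $m^2\|\bar F\|^2+m\Gamma$. Summation by parts now gives

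$$
2\sum_{n=1}^m(B_n-V_n)=\|M_m\|^2-m^2\|\bar F\|^2-m\Gamma\le m\Gamma(H_m-1).
$$

For random sampling every increment equals $\mu$, so $\|M_m\|^2$ is replaced by $m^2\mu$. This gives $2\sum_n(B_n-n\mu)=m(m-1)\Gamma$. ∎

## F Proof of Theorem 5

Lemma 1 gives the lower bound. We construct a method for the upper bound.

**Blocks.** Rescale time to $[0,1]$, with $d$ and $r$ as in Appendix C. Then $r$ is continuous and positive, $J=\int_0^1dy/r(y)$, and $d(t)\ge\min(1,t+\delta_0)$ for some $\delta_0>0$.

Fix an integer $m\ge1/\delta_0$ and form $m$ equal blocks, each with $h=\Lambda/m$ expected arrivals. Decide block $i$ at time $d((i-1)/m)$. By then, all blocks up to $b(i)=\lfloor m\,d((i-1)/m)\rfloor\ge i$ have been observed.

The positive integers $r_l=\#\{i:b(i)\ge l\}$ satisfy $|r_l-m\,r(l/m)|\le1$. Hence $J_m=\sum_l1/r_l\to J$ as $m\to\infty$. Constants below may depend on $m$.

**Quotas.** Let $N_i(u)$ count the percentiles below $u$ in block $i$. For budget $n\le\Lambda$, put $q=n/\Lambda$ and

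$$
\tilde n_i=N_i(q)-\sum_{l\le b(i)}\frac{N_l(q)-hq}{r_l}.
$$

These numbers sum to $n$. Round their partial sums down to obtain integer quotas $n_i$ with the same total and $|n_i-\tilde n_i|<1$. Inspect the best $n_i^+$ transactions of block $i$, or as many as the block and the remaining budget allow.

A negative quota requires $|N_l(q)-hq|>hq/(m+1)$ for some $l$. Since $hq=n/m$, this has probability at most $Ce^{-cn}$. The loss is at most $n$, so these events contribute $O(1/\Lambda)$ to $\ell(v)$, uniformly over profiles $v\le1$.

**Indicator profiles.** Let $v_p=\mathbf 1_{(0,p)}$ for $p\in(0,1]$, and put $X_i=N_i(p)-n_i$. When all quotas are nonnegative, the loss for $v_p$ is

$$
\min\Big\{n,\sum_iN_i(p)\Big\}-\sum_i\min\{n_i,N_i(p)\}
=\frac12\Big(\sum_i|X_i|-\Big|\sum_iX_i\Big|\Big)=:f(X).
$$

Set $n=n_k$ and $y=\sqrt h\,(k-p)$, and write $X_i/\sqrt h=G_i^\Lambda-y$. The fourth moments of $G_i^\Lambda$ are bounded uniformly in $p$, $k$ and $h\ge1$. For fixed $p$ and $y$, the central limit theorem gives joint convergence to

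$$
G_i=\sum_{l\le b(i)}\zeta_l/r_l ,
$$

where the $\zeta_l$ are independent centered normal variables with variance $p$.

Since $f(X)=\min(\sum X_i^+,\sum X_i^-)$,

$$
\mathbb Ef(X/\sqrt h)\le\sum_i\mathbb E(|G_i^\Lambda|-|y|)^+\le C\min(1,|y|^{-3}). \tag{11}
$$

Changing variables from $k$ to $y$ shows that $\ell(v_p)$ is bounded uniformly in $p$ and $\Lambda$. Dominated convergence gives

$$
\limsup\ell(v_p)\le\mathbb E\int_{\mathbb R}f(G-y\mathbf 1)\,dy
=\frac12\,\mathbb E\Big[\sum_iG_i^2-\frac1m\Big(\sum_iG_i\Big)^2\Big]=\frac p2(J_m-1).
$$

Here we used $\int_{-L}^L|a-y|\,dy=L^2+a^2$ for $L\ge|a|$, together with $\mathbb E\sum G_i^2=pJ_m$ and $\sum G_i=\sum\zeta_l$.

Now $\pi=\int v_p\,\omega(dp)$ almost everywhere, where $\omega=-d\pi$ is a finite measure on $(0,1]$ with $\int p\,d\omega=\beta$. Linearity and the reverse Fatou lemma give $\limsup\ell(\pi)\le\beta(J_m-1)/2$. Letting $m\to\infty$ proves the first claim.

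**Jumps.** Fix $L\ge1$ and a finite set $E$ of atoms of $\omega$. When $\sqrt h\,|k-p^*|\le L$ for some $p^*\in E$, use instead the quotas $n_i=N_i(p^*)$ for $i<m$, and give the remainder to the last block. These windows of capacities are disjoint for large $\Lambda$, and the remainder is negative only with exponentially small probability.

Within such a window, $f(X)=0$ for $p=p^*$, since only $X_m$ can be nonzero. For general $p$, the variable $X_i/\sqrt h$ equals $\sqrt h\,(p-p^*)$ plus a term with bounded fourth moment. As in (11), the window contributes at most

$$
C_L\min\{1,(\sqrt h\,|p-p^*|)^{-3}\}+o(1)
$$

to $\ell(v_p)$. Its contribution is therefore uniformly bounded and tends to zero for every $p$.

By (11), the capacities outside the windows contribute at most $CL^{-2}+o(1)$ to $\ell(v_{p^*})$, with $C$ independent of $L$. Consequently,

$$
\limsup\ell(\pi)\le\frac{J_m-1}2\int_{p\notin E}p\,d\omega+CL^{-2}.
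$$

Let $L\to\infty$, then let $E$ exhaust the atoms, and then let $m\to\infty$. For regular $\pi$, the integral tends to $K(\pi)=\kappa\beta$. ∎

## G Per-Day Detection Rate

The objective of [1] is $\mathbb E[\sum_{i\in\mathcal I}Y_i/\sum_iY_i]$, where we read $0/0$ as $0$. Let $A^{\rm day}$ be the corresponding lost area.

**Proposition 3.** *Uniformly over methods, $A^{\rm day}=(1+o(1))A+o(1/\Lambda)$.*

*Proof.* Condition on the arrival times, percentiles and randomization. The labels are then independent with means $p_i=\pi(U_i)$. Put $T=\sum_ip_i$.

Pad the method's selection with zero-risk dummies to the size of the batch selection, and pair the two lists in decreasing order of risk. A batch item $i$ and its partner $j$ satisfy $p_i\ge p_j$. If $N'$ counts the frauds other than $i$ and $j$, then

$$
\mathbb E\,\frac{Y_i-Y_j}{\sum_lY_l}=(p_i-p_j)\,\mathbb E\,\frac1{1+N'} .
$$

For $T>2$, Jensen's inequality and $1-z\le e^{-z}$ give

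$$
\frac1{T+1}\le\mathbb E\,\frac1{1+N'}=\int_0^1\prod_{l\ne i,j}(1-p_lz)\,dz\le\frac1{T-2}.
$$

By Bernstein's inequality for compound Poisson sums, $|T-\beta\Lambda|\le\beta\Lambda^{3/4}$ except with probability at most $2e^{-\beta\sqrt\Lambda/3}$. When this holds, the conditional losses under the two definitions have ratio $1+o(1)$. On the exceptional event, both are at most $1/\beta$ for $k\le1$. Taking expectations and integrating over $k$ completes the proof. ∎
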